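\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem,float}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Bin}{\operatorname{Binomial}}

\title{Leave-One-Out Graphon Smoothing:\\
A Short Proof of Localization and Edge-Wise Gaussian Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

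\begin{document}
\maketitle

\begin{abstract}
Aalipur and Kilby proved that leave-one-out neighborhood smoothing gives
asymptotically valid Gaussian confidence intervals for single edge
probabilities in a graphon model. We give a short proof of this theorem, and
of its localization and Berry--Esseen bounds, under the same assumptions.
Localization follows from one union bound over binomial counts that involve
neither the deleted vertex nor the neighborhood size. Studentization follows
from a deterministic inequality for the normal distribution function, so no
consistency argument for the variance estimator is needed.

The proof also gives a Berry--Esseen bound for the studentized statistic and a
rate for the coverage error, and it relaxes the condition $h_n\ge C_0\log n$
on the neighborhood size to $h_n\to\infty$. The only results quoted are
Hoeffding's inequality and the classical Berry--Esseen theorem.
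\end{abstract}

\section{Introduction}
\label{sec:intro}

In a graphon model, vertices $i$ and $j$ are joined with probability
$P_{ij}=f(\xi_i,\xi_j)$, where neither the function $f$ nor the positions
$\xi_i$ are observed. The network contains one Bernoulli trial for each pair.
A confidence interval for $P_{ij}$ must therefore borrow the edges that join
$j$ to vertices resembling $i$, and those vertices must be found from the same
network.

\citet*{zhang2017estimating} (ZLZ) proposed finding them by comparing rows of
the squared adjacency matrix, and bounded the row-wise error of the resulting
smoother. \citet*{eldridge2016} modified the method to leave out vertex $j$
when choosing the neighbors of $i$, and proved entrywise consistency.
\citet{auerbach2022} matched vertices by their codegrees in a regression
problem. For nonlinear factor models, \citet[Theorem~4.1]{feng2023} bounded
the latent distance between nearest neighbors whenever the observed distance
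approximates a noise-free distance comparable to the latent one.

Distributional theory for the leave-one-out smoother is due to
\citet{aalipur2026} (AK). With $h_n$ neighbors and
$C_0\log n\le h_n=o(n^{2/3})$, they show that it is asymptotically normal about
$P_{ij}$ and that the plug-in Gaussian interval attains its nominal level in
the limit (their Corollary~4.8, Theorem~4.9 and Corollary~4.12). Theirs is the
only proof known to us. It rests on a localization theorem, derived through
thirteen auxiliary lemmas and corollaries, and on a separate analysis of the
variance estimator.

Our aim is to prove these results with less machinery. There are three
simplifications.
\begin{enumerate}[leftmargin=2em]
\item \textbf{One family of binomial counts.}
Given only its two endpoints' positions, a codegree is exactly binomial, so
edge noise and latent noise need not be separated. Moreover, the bias bound
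already contains the term $(\log n/n)^{1/2}$, so there is no need to locate the
latent positions on any finer scale. Their empirical distribution function is
accurate enough, and its values are also binomial counts. One application of
Hoeffding's inequality thus supplies all the probability in the localization
theorem.

\item \textbf{One distance for all blocks.}
The structural assumptions make the population two-hop discrepancy comparable
to an explicit distance $\varrho$. Block containment, latent localization, and
the bias bounds on both kinds of block are all read off from one bound on
$\varrho$.

\item \textbf{Deterministic studentization.}
For numbers $s,t$ of the same sign, $|\Phi(s)-\Phi(t)|\le|1/s-1/t|$. When $s$
and $t$ are the Wald and score statistics of a proportion, the estimation error
cancels on the right and leaves a nonrandom bound of order $h_n^{-1/2}$.
\end{enumerate}
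Table~\ref{tab:comparison} shows what these steps replace.

\begin{table}[H]
\centering
\caption{The original argument and the present one.}
\label{tab:comparison}
\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.17\linewidth}
>{\raggedright\arraybackslash}p{0.42\linewidth}
>{\raggedright\arraybackslash}p{0.31\linewidth}}
\toprule
Step & AK & Present proof\\
\midrule
Concentration & Four events: edge noise, latent noise, occupancy of a fine
mesh, and size-dependent candidate counts & One union bound
(Lemma~\ref{lem:event})\\
\addlinespace
Geometry & Containment, then slice distance, then latent distance, then
pointwise distance & One chain of inequalities (Lemma~\ref{lem:chain})\\
\addlinespace
Feasible inference & Variance consistency and Slutsky's theorem, argued for
each of three kinds of target & One bound for Bernoulli averages
(Lemma~\ref{lem:bernoulli})\\
\bottomrule
\end{tabular}
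\end{table}

Several ingredients are inherited. Comparing the selected neighbors with
vertices that are close in the latent space is the strategy of ZLZ, AK and
Feng. From AK we keep the conditioning on the deleted graph, the application
of the Berry--Esseen theorem to the centered sum, and the treatment of the bias
as a shift. The binomial law of a codegree is standard, as are the bounds on
$\Phi$ under shifts and changes of scale \citep[Chapter~V]{petrov1975}.
Berry--Esseen bounds for Student's statistic with general independent summands
were proved by \citet*{bentkus1996}. We do not use that result, since for
binary summands the reciprocal inequality above suffices.

\section{Model and inferential procedure}
\label{sec:model}

\subsection{Graphon model and assumptions}

The setting is that of AK. Let $n\ge4$, let $f:[0,1]^2\to[0,1]$ be measurable
and symmetric, and let $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ have independent
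uniform coordinates in $[0,1]$. The adjacency matrix $A$ is symmetric with zero
diagonal. Given $\boldsymbol\xi$, its entries above the diagonal are
independent Bernoulli variables with means $P_{ij}=f(\xi_i,\xi_j)$. Put
\[
g(u,w):=\int_0^1f(u,x)f(x,w)\,dx,
\qquad
D_2(u,u'):=\operatorname*{ess\,sup}_{w\in[0,1]}|g(u,w)-g(u',w)|.
\]

\begin{assumption}[Regularity on blocks]
\label{as:regular}
Finitely many fixed points cut $[0,1]$ into open intervals
$I_0,\dots,I_{K-1}$, called blocks. Each block $I_m$ is either \emph{flat},
meaning that $f(u,v)=f(u',v)$ for all $u,u'\in I_m$ and $v\in[0,1]$, or
\emph{smooth}, meaning that for some $c_m,L_m>0$ and all $u,u'\in I_m$,
\[
\|f(u,\cdot)-f(u',\cdot)\|_{L^2}\ge c_m|u-u'|,
\qquad
\sup_{v\in[0,1]}|f(u,v)-f(u',v)|\le L_m|u-u'|.
\]
\end{assumption}

\begin{assumption}[Nondegenerate edges]
\label{as:nondeg}
For some $\delta\in(0,1/2)$, all values of $f$ lie in $[\delta,1-\delta]$.
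\end{assumption}

\begin{assumption}[Identifiability and separation]
\label{as:ident}
Each smooth block $I_m$ has a constant $\kappa_m>0$ such that
\[
\sup_{w\in I_m}|g(u,w)-g(u',w)|\ge\kappa_m\|f(u,\cdot)-f(u',\cdot)\|_{L^2},
\qquad u,u'\in I_m.
\]
For some $\eta_2>0$, points $u,u'$ in different blocks satisfy
$D_2(u,u')\ge\eta_2$.
\end{assumption}

Flat blocks are the identical-profile blocks of AK. Write $\Omega$ for the
union of all blocks. We discard the null event that some $\xi_i$ lies outside
$\Omega$.

\subsection{Leave-one-out smoothing}

Let $A^{(-j)}$ be $A$ without row and column $j$. For distinct $i,j,k$, set
\[
M^{(-j)}:=\frac{(A^{(-j)})^2}{n-1},
\qquad
d^{(-j)}(i,k):=\max_{\ell\notin\{i,j,k\}}
\bigl|M^{(-j)}_{i\ell}-M^{(-j)}_{k\ell}\bigr|.
\]
For a deterministic integer $h=h_n$ with $1\le h\le n-2$, the neighborhood
$\Ncal_i^{(-j)}$ consists of the $h$ vertices $k\notin\{i,j\}$ with the
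smallest values of $d^{(-j)}(i,k)$, ties going to the smaller label. The
estimator, its oracle variance and, for $h\ge2$, its estimated variance are
\[
\tilde P_{ij}:=\frac1h\sum_{k\in\Ncal_i^{(-j)}}A_{kj},
\qquad
V_{ij}:=\frac1{h^2}\sum_{k\in\Ncal_i^{(-j)}}P_{kj}(1-P_{kj}),
\qquad
\widehat V_{ij}:=\frac{\tilde P_{ij}(1-\tilde P_{ij})}{h-1}.
\]
Thus $h\widehat V_{ij}$ is the sample variance of the averaged edges. We study
the oracle and studentized statistics and the Gaussian interval
\[
Z_{ij}:=\frac{\tilde P_{ij}-P_{ij}}{V_{ij}^{1/2}},
\qquad
T_{ij}:=\frac{\tilde P_{ij}-P_{ij}}{\widehat V_{ij}^{1/2}},
\qquad
\mathrm{CI}_{ij}(\alpha):=
\bigl[\tilde P_{ij}\pm z_{1-\alpha/2}\widehat V_{ij}^{1/2}\bigr]\cap[0,1],
\]
where $\alpha\in(0,1)$ and $T_{ij}:=0$ if $\widehat V_{ij}=0$. A \emph{target
pair} is a pair $(i,j)$ of distinct vertices that is deterministic or, more
generally, a measurable function of $\boldsymbol\xi$.

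\subsection{Notation and conventions}

The two error scales are
\[
r_n:=\Bigl(\frac{\log n}{n}\Bigr)^{1/2},
\qquad
b_n(h):=\frac hn+r_n.
\]
Since $n\ge4$, we have $nr_n\ge2$. Let $\lambda\le1$ be the length of the
shortest block. With $m$ ranging over the smooth blocks, put
\[
L:=\max\{1,L_m\},\qquad
\kappa:=\min\{\eta_2,\kappa_mc_m\},\qquad
C_*:=\frac{50L}{\kappa\lambda}.
\]
The letter $C$ stands for constants that depend only on
$L,\kappa,\lambda,\delta$. We write $\Phi$ for the standard normal distribution
function, $z_p:=\Phi^{-1}(p)$, and
\[
\Delta(S):=\sup_{x\in\mathbb R}|\PP(S\le x)-\Phi(x)|.
\]
The same quantity under a conditional law is written $\Delta(S\mid\cdot)$.

\section{Conditional independence and localization}
\label{sec:localization}

\subsection{Conditional independence}

Deleting $j$ separates the edges used for selection from those that are
averaged, as in Proposition~3.1 of AK.

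\begin{proposition}[Law of the averaged edges]
\label{prop:independence}
Let $(i,j)$ be a target pair, and let $\Fcal$ be the $\sigma$-field generated
by $\boldsymbol\xi$ and $A^{(-j)}$. Then $\Ncal_i^{(-j)}$ is
$\Fcal$-measurable. Given $\Fcal$, the variables $A_{kj}$,
$k\in\Ncal_i^{(-j)}$, are independent Bernoulli variables with means $P_{kj}$.
\end{proposition}

The geometry of the graphon will affect inference only through the
$\Fcal$-measurable quantity
\[
\varepsilon_{ij}:=\max_{k\in\Ncal_i^{(-j)}}|P_{kj}-P_{ij}|,
\]
which dominates the smoothing bias $|\EE[\tilde P_{ij}\mid\Fcal]-P_{ij}|$.

\subsection{Neighborhood localization and bias control}

For $u,u'\in\Omega$, define
\[
\varrho(u,u'):=
\begin{cases}
|u-u'|,&\text{if $u,u'$ lie in the same smooth block},\\
0,&\text{if $u,u'$ lie in the same flat block},\\
1,&\text{if $u,u'$ lie in different blocks}.
\end{cases}
\]
The following results are proved in Appendix~\ref{app:geometry}.

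\begin{theorem}[Uniform localization]
\label{thm:localization}
Under Assumptions~\ref{as:regular} and~\ref{as:ident}, there is an event
$\Ecal$ with $\PP(\Ecal)\ge1-2n^{-6}$ on which, for all distinct $i,j,k$ and
all $1\le h\le n-2$,
\begin{align}
|d^{(-j)}(i,k)-D_2(\xi_i,\xi_k)|&\le22Lr_n/\lambda,
\label{eq:approx}\\
\varrho(\xi_i,\xi_k)&\le C_*b_n(h)
\qquad\text{if }k\in\Ncal_i^{(-j)}.
\label{eq:local}
\end{align}
\end{theorem}

\begin{corollary}[Bias and block containment]
\label{cor:bias}
Under the same assumptions, the following hold on $\Ecal$ for all $h$, all
$i\ne j$ and all $k\in\Ncal_i^{(-j)}$.
\begin{enumerate}
\item $\sup_v|f(\xi_k,v)-f(\xi_i,v)|\le LC_*b_n(h)$. In particular,
$\varepsilon_{ij}\le LC_*b_n(h)$.
\item If $C_*b_n(h)<1$, then $\xi_k$ lies in the block of $\xi_i$. If that
block is smooth, $|\xi_k-\xi_i|\le C_*b_n(h)$. If it is flat,
$f(\xi_k,\cdot)=f(\xi_i,\cdot)$ and $\varepsilon_{ij}=0$.
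\end{enumerate}
\end{corollary}

\section{Distributional bounds and edge-wise inference}
\label{sec:inference}

We first state a bound that does not involve graphs, and then the main theorem.
Proofs are in Appendix~\ref{app:inference}.

\subsection{Normal approximation for Bernoulli averages}

\begin{lemma}[Oracle and studentized averages]
\label{lem:bernoulli}
Let $h\ge2$, $p,p_1,\dots,p_h\in[\delta,1-\delta]$ and
$\varepsilon:=\max_k|p_k-p|$. Let $X_1,\dots,X_h$ be independent Bernoulli
variables with means $p_k$. Write $\bar X$ and $\bar p$ for the averages of the
$X_k$ and the $p_k$, put $V:=h^{-2}\sum_kp_k(1-p_k)$, and define
\[
Z^0:=\frac{\bar X-\bar p}{\sqrt V},\qquad
Z:=\frac{\bar X-p}{\sqrt V},\qquad
T:=\frac{\sqrt{h-1}\,(\bar X-p)}{\sqrt{\bar X(1-\bar X)}},
\]
with $T:=0$ if $\bar X\in\{0,1\}$. Then, with $C$ depending only on $\delta$,
\[
\Delta(Z^0)\le Ch^{-1/2},
\qquad
\max\{\Delta(Z),\Delta(T)\}\le C\bigl(h^{-1/2}+\sqrt h\,\varepsilon\bigr).
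\]
\end{lemma}

\subsection{Berry--Esseen bounds and Gaussian confidence intervals}

Let $H_i$ be the event that $\xi_i$ lies in a flat block.

\begin{theorem}[Berry--Esseen bounds about the edge probability]
\label{thm:main}
Suppose Assumptions~\ref{as:regular}--\ref{as:ident} hold. Let
$2\le h\le n-2$, let $(i,j)$ be a target pair, and let $S$ be either $Z_{ij}$
or $T_{ij}$. Then
\begin{equation}
\label{eq:main}
\Delta(S)\le C\bigl\{h^{-1/2}+\sqrt h\,b_n(h)\bigr\}.
\end{equation}
If $C_*b_n(h)<1$ and $\PP(H_i)>0$, then also
\begin{equation}
\label{eq:flat}
\Delta(S\mid H_i)\le Ch^{-1/2}+\frac{2n^{-6}}{\PP(H_i)}.
\end{equation}
\end{theorem}

\begin{corollary}[Asymptotic normality and coverage]
\label{cor:coverage}
Under Assumptions~\ref{as:regular}--\ref{as:ident}, for $2\le h\le n-2$ and
every target pair,
\begin{equation}
\label{eq:coverage}
\sup_{0<\alpha<1}
\bigl|\PP\{P_{ij}\in\mathrm{CI}_{ij}(\alpha)\}-(1-\alpha)\bigr|
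\le C\bigl\{h^{-1/2}+\sqrt h\,b_n(h)\bigr\}.
\end{equation}
If $h_n\to\infty$ and $h_n=o(n^{2/3})$, then along any sequence of target pairs
$Z_{ij}$ and $T_{ij}$ converge in distribution to $N(0,1)$, and the coverage
tends to $1-\alpha$. If a flat block exists and the pairs are deterministic,
these limits hold conditionally on $H_i$ whenever $h_n\to\infty$ and
$h_n=o(n)$.
\end{corollary}

\begin{remark}[Correspondence with the statements of AK]
Theorem~\ref{thm:localization} and Corollary~\ref{cor:bias} contain their
Theorems~3.2 and~3.3. Theorem~\ref{thm:main} and Corollary~\ref{cor:coverage}
contain their Corollaries~4.8 and~4.12 and Theorems~4.9, 4.13 and~4.14. Under
their hypothesis $h_n=o(n)$, the condition $C_*b_n(h_n)<1$ fails for only
finitely many $n$, and these are absorbed by the constant in their term
$Cn^{-c}$. Their Theorem~4.6 follows by applying the bound on $\Delta(Z^0)$
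given $\Fcal$ and using the tower property.
\end{remark}

\section{Discussion}
\label{sec:discussion}

AK need $h_n\ge C_0\log n$ in order to count vertices in latent windows of
length of order $h_n/n$. Our windows are longer by a multiple of $r_n$. This
does not change the order of the bias bound, and it is the reason one event
serves every neighborhood size. The choice $h_n\asymp(n/\log n)^{1/2}$ makes
the bound \eqref{eq:coverage} of order $(\log n/n)^{1/4}$; we have not shown
that this rate is sharp.

The structural assumptions are unchanged, and coverage remains pointwise.
Although localization holds for all $h$ at once,
Proposition~\ref{prop:independence} can fail if $h$ or the target pair is
chosen from the observed edges. The risk bound, empirical Bernstein interval
and cross-validation identity of AK are separate from their Gaussian theorem,
and we do not revisit them.

\appendix

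\section{Proofs of the inference results}
\label{app:inference}

We use the Berry--Esseen theorem in the following form
\citep[Chapter~V]{petrov1975}. There is an absolute constant $C_{\mathrm{BE}}$
such that independent centered variables $Y_1,\dots,Y_h$ with finite third
moments and $\sigma^2:=\sum_k\EE Y_k^2>0$ satisfy
\begin{equation}
\label{eq:be}
\Delta\Bigl(\sigma^{-1}\sum_kY_k\Bigr)
\le C_{\mathrm{BE}}\,\sigma^{-3}\sum_k\EE|Y_k|^3.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:independence}]
Given $\boldsymbol\xi$, the pair $(i,j)$ is fixed and all edges are
independent. Conditioning further on the edges that avoid $j$ determines
$\Ncal_i^{(-j)}$ and leaves the joint law of the edges at $j$ unchanged.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bernoulli}]
The function $q(x):=x(1-x)$ is $1$-Lipschitz on $[0,1]$ and at least $\delta/2$
on $[\delta,1-\delta]$. Hence $hV$ and $q(p)$ are at least $\delta/2$ and
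differ by at most $\varepsilon$. Since $\EE|X_k-p_k|^3\le q(p_k)$, inequality
\eqref{eq:be} gives
\[
\Delta(Z^0)\le C_{\mathrm{BE}}(h^2V)^{-1/2}\le Ch^{-1/2}.
\]

We compare the other statistics with $Z^0$ after applying $\Phi$. For any $S$,
the number $\Delta(S)$ is the Kolmogorov distance between the law of $\Phi(S)$
and the uniform law on $[0,1]$, whose distribution function is $1$-Lipschitz.
Therefore, for any $S,S'$ and $\theta\ge0$,
\begin{equation}
\label{eq:transfer}
\Delta(S)\le\Delta(S')+\theta+\PP\{|\Phi(S)-\Phi(S')|>\theta\}.
\end{equation}
Integrating $\Phi'(x)\le\min\{1,|x|^{-1},x^{-2}\}$ between $s$ and $t$ shows
that $|\Phi(s)-\Phi(t)|$ is at most $|s-t|$ and, if $st>0$, at most each of
$|\log(s/t)|$ and $|1/s-1/t|$.

Let $W:=\sqrt{h-1}\,(\bar X-p)/\sqrt{q(p)}$ be the score statistic, and suppose
$0<\bar X<1$. First,
\[
|\Phi(Z)-\Phi(Z^0)|\le\frac{|\bar p-p|}{\sqrt V}\le\varepsilon\sqrt{2h/\delta}.
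\]
If $\bar X=p$, then $Z=W=T=0$. Otherwise $Z,W,T$ have the same sign, and
\begin{align*}
|\Phi(W)-\Phi(Z)|
&\le\frac12\Bigl|\log\frac{h-1}{h}+\log\frac{hV}{q(p)}\Bigr|
\le\frac1h+\frac\varepsilon\delta,\\
|\Phi(T)-\Phi(W)|
&\le\frac{\bigl|\sqrt{q(\bar X)}-\sqrt{q(p)}\bigr|}{\sqrt{h-1}\,|\bar X-p|}
\le\frac1{\sqrt{(h-1)q(p)}}
\le\frac2{\sqrt{\delta h}}.
\end{align*}
Here we used $|\log(x/y)|\le|x-y|/\min\{x,y\}$ and
$|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$. The excluded event satisfies
\begin{equation}
\label{eq:degenerate}
\PP(\bar X\in\{0,1\})\le2(1-\delta)^h\le\frac2{\delta h}.
\end{equation}
Outside it, $\Phi(Z)$ and $\Phi(T)$ are both within
$C(h^{-1/2}+\sqrt h\,\varepsilon)$ of $\Phi(Z^0)$. Now apply
\eqref{eq:transfer} with $S'=Z^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:independence}, Lemma~\ref{lem:bernoulli} applies given
$\Fcal$, with $p=P_{ij}$. Thus
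$\Delta(S\mid\Fcal)\le C(h^{-1/2}+\sqrt h\,\varepsilon_{ij})$, and trivially
$\Delta(S\mid\Fcal)\le1$. Averaging over an event $H\in\Fcal$ of positive
probability gives, for every $t\ge0$,
\[
\Delta(S\mid H)\le C\bigl(h^{-1/2}+\sqrt h\,t\bigr)
+\PP(\varepsilon_{ij}>t\mid H).
\]
For \eqref{eq:main}, take $H$ to be the whole sample space and $t=LC_*b_n(h)$.
For \eqref{eq:flat}, take $H=H_i$ and $t=0$. Corollary~\ref{cor:bias} holds for
all pairs at once, so in both cases the last probability is at most
$\PP(\Ecal^c)/\PP(H)\le2n^{-6}/\PP(H)$. In the first case this term is absorbed
by $Ch^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
The events $\{P_{ij}\in\mathrm{CI}_{ij}(\alpha)\}$ and
$\{|T_{ij}|\le z_{1-\alpha/2}\}$ coincide unless $\tilde P_{ij}\in\{0,1\}$. By
\eqref{eq:degenerate}, applied given $\Fcal$, the coverage error is therefore
at most $2\Delta(T_{ij})+2/(\delta h)$, and likewise conditionally on $H_i$.
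This proves \eqref{eq:coverage}. The unconditional limits follow because
\[
\sqrt{h_n}\,b_n(h_n)=\frac{h_n^{3/2}}n+\sqrt{\frac{h_n\log n}n}\longrightarrow0
\qquad\text{when }h_n=o(n^{2/3}).
\]
The conditional limits follow from \eqref{eq:flat}: if $h_n=o(n)$ then
$b_n(h_n)\to0$, and for deterministic $i$ the probability $\PP(H_i)$ is the
total length of the flat blocks.
\end{proof}

\begin{remark}[Variance consistency]
Although it was not needed, the rate in Lemma~C.1 of AK is also immediate. In
Lemma~\ref{lem:bernoulli}, we have
$q(\bar p)-hV=h^{-1}\sum_k(p_k-\bar p)^2\in[0,\varepsilon^2]$ and
$\EE|q(\bar X)-q(\bar p)|\le\sqrt V\le h^{-1/2}$. Dividing by
$hV\ge\delta/2$ and using $h/(h-1)\le1+2/h$ gives
\[
\EE\bigl[\,|\widehat V_{ij}/V_{ij}-1|\bigm|\Fcal\bigr]
\le C(h^{-1/2}+\varepsilon_{ij}^2),
\]
and $\varepsilon_{ij}\le LC_*b_n(h)$ on $\Ecal$.
\end{remark}

\section{Auxiliary results and proofs for localization}
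\label{app:geometry}

This appendix does not use Appendix~\ref{app:inference}. Its one external input
is the inequality of \citet{hoeffding1963}: if $X\sim\Bin(N,p)$, then
$\PP(|X-Np|>t)\le2\exp(-2t^2/N)$ for all $t>0$.

\subsection{Comparison of distances}

\begin{lemma}[Two-sided comparison]
\label{lem:chain}
Under Assumptions~\ref{as:regular} and~\ref{as:ident}, for all
$u,u'\in\Omega$,
\[
\kappa\varrho(u,u')\le D_2(u,u')
=\sup_{w\in\Omega}|g(u,w)-g(u',w)|
\le\sup_{v\in[0,1]}|f(u,v)-f(u',v)|
\le L\varrho(u,u').
\]
\end{lemma}

\begin{proof}
We read from right to left. The last inequality is Assumption~\ref{as:regular}
within a block, and holds across blocks because $L\ge1$. The one before it
follows from $0\le f\le1$. Together they show that the symmetric function $g$
is $L$-Lipschitz with respect to $\varrho$ in each argument. In particular,
$g(u,\cdot)$ is continuous on the open set $\Omega$, which gives the equality.
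The first inequality is trivial on a flat block. Assumptions~\ref{as:regular}
and~\ref{as:ident} give $D_2(u,u')\ge\kappa_mc_m|u-u'|$ on a smooth block and
$D_2(u,u')\ge\eta_2$ across blocks.
\end{proof}

\subsection{A single concentration event}

\begin{lemma}[Binomial counts]
\label{lem:event}
There is an event $\Ecal$ with $\PP(\Ecal)\ge1-2n^{-6}$ on which:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|M^{(-j)}_{k\ell}-g(\xi_k,\xi_\ell)|\le4r_n$ for all distinct
$j,k,\ell$;
\item for every $u\in\Omega$ and every integer $1\le\nu\le n$, at least $\nu$
vertices $k$ satisfy $\varrho(u,\xi_k)\le(\nu/n+5r_n)/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k\ne\ell$. Given $(\xi_k,\xi_\ell)$, the triples
$(\xi_m,A_{km},A_{m\ell})$ with $m\notin\{k,\ell\}$ are independent and
identically distributed, so
$(A^2)_{k\ell}\sim\Bin(n-2,g(\xi_k,\xi_\ell))$. Also,
$N_s:=\#\{k:\xi_k\le s/n\}\sim\Bin(n,s/n)$ for integers $0\le s<n$. Let $\Ecal$
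be the event that
\[
\bigl|(A^2)_{k\ell}-(n-2)g(\xi_k,\xi_\ell)\bigr|\le2nr_n
\quad(k<\ell),
\qquad
|N_s-s|\le2nr_n\quad(0\le s<n).
\]
There are at most $n^2$ conditions, and by Hoeffding's inequality each fails
with probability at most $2n^{-8}$. Now work on $\Ecal$, recalling that
$nr_n\ge2$ and $n\ge4$.

(a) Since $(n-1)M^{(-j)}_{k\ell}=(A^2)_{k\ell}-A_{kj}A_{j\ell}$,
\[
(n-1)\bigl|M^{(-j)}_{k\ell}-g(\xi_k,\xi_\ell)\bigr|
\le2nr_n+2\le3nr_n\le4(n-1)r_n.
\]

(b) Put $t:=\nu/n+5r_n$. If $t\ge\lambda$, every vertex qualifies because
$\varrho\le1$. Otherwise $u$ lies in an open interval of length $t$ inside its
block, and $\varrho(u,\cdot)\le t\le t/\lambda$ on that interval. The interval
contains $(s/n,s'/n]$ for some integers $0\le s<s'<n$ with $s'-s\ge nt-2$. The
number of latent positions in it is therefore at least
\[
N_{s'}-N_s\ge nt-2-4nr_n=\nu+nr_n-2\ge\nu.\qedhere
\]
\end{proof}

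\subsection{Proofs of localization and bias control}

\begin{proof}[Proof of Theorem~\ref{thm:localization}]
Work on the event $\Ecal$ of Lemma~\ref{lem:event}. Fix distinct $i,j,k$ and
put $G(w):=|g(\xi_i,w)-g(\xi_k,w)|$. By Lemma~\ref{lem:chain} and the symmetry
of $g$, the function $G$ is $2L$-Lipschitz with respect to $\varrho$, and its
supremum over $\Omega$ is $D_2(\xi_i,\xi_k)$. By (b) with $\nu=4$, each
$w\in\Omega$ has $\varrho(w,\xi_\ell)\le7r_n/\lambda$ for some
$\ell\notin\{i,j,k\}$. Hence
\[
0\le D_2(\xi_i,\xi_k)-\max_{\ell\notin\{i,j,k\}}G(\xi_\ell)\le14Lr_n/\lambda.
\]
By (a), this maximum is within $8r_n$ of $d^{(-j)}(i,k)$, which proves
\eqref{eq:approx}.

Next apply (b) with $u=\xi_i$ and $\nu=h+2$. At least $h$ vertices
$k'\notin\{i,j\}$ satisfy $\varrho(\xi_i,\xi_{k'})\le6b_n(h)/\lambda$. By
Lemma~\ref{lem:chain} and \eqref{eq:approx}, they satisfy
$d^{(-j)}(i,k')\le28Lb_n(h)/\lambda$. The $h$ nearest vertices must obey the
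same bound. Thus, for $k\in\Ncal_i^{(-j)}$,
\[
\kappa\varrho(\xi_i,\xi_k)\le D_2(\xi_i,\xi_k)
\le d^{(-j)}(i,k)+22Lr_n/\lambda\le50Lb_n(h)/\lambda,
\]
which is \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
Part 1 follows from \eqref{eq:local} and the last inequality of
Lemma~\ref{lem:chain}, with $v=\xi_j$ for the bound on $\varepsilon_{ij}$. In
part 2, \eqref{eq:local} gives $\varrho(\xi_i,\xi_k)<1$, so the two positions
share a block. The remaining assertions follow from the definitions of
$\varrho$ and of a flat block.
\end{proof}

\end{document}
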